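\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\ra{\rightarrow}
\def\la{\leftarrow}

\title{A Short Proof of the Identification of Strong Edges\\ in AMP Chain Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An edge of an AMP chain graph is strong when every Markov equivalent chain graph contains it. Pe\~na (2018) gave an algorithm that finds the strong edges of an essential graph without enumerating the equivalence class. In this paper, we give a short proof that the algorithm is correct. The only result on chain graphs that we assume is the characterization of Markov equivalence by triplexes. The same argument shows that the essential graph is constructed correctly and belongs to its equivalence class, two facts that the original proof takes from earlier work.
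\end{abstract}

\section{INTRODUCTION}

Independences determine an AMP chain graph \citep{AMP2001} only up to Markov equivalence. So the edges that they establish are those common to the whole equivalence class, which are called strong. The class is usually summarized by its essential graph \citep{AP2006}, which can be constructed with an algorithm of \citet{SP2015}. An essential graph may, however, contain directed and undirected edges that are not strong. \citet[Theorem 2]{Pena2018} showed that a small extension of that algorithm labels exactly the strong edges.

The only proof of this theorem that we know of is the original one. It goes through five lemmas \citep[Lemmas 3--7]{Pena2018}. The first excludes a certain triangle by an analysis of nine cases. The next three exclude semidirected cycles and spurious triplexes when a directed edge is tested, and the last does so again for the undirected edges. These lemmas rest in turn on the analysis of the unextended algorithm by \citet{SP2015}, in particular on their Lemmas 9 and 10.

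Our proof uses none of these results. It is built on one invariant: If the algorithm leaves an edge unmarked, then its two ends are reached along marked edges from the same set of nodes. This saves work in three places. First, the invariant is a more useful induction hypothesis than the absence of a triangle, because it supplies the mark that the next step needs. A single induction with three short cases then covers both the construction of the essential graph and the tests that follow it. Second, the set in question can only grow along a semidirected cycle, and so is constant on it. This disposes of all such cycles at once, whatever their length and chords. Third, one construction provides the witnesses for both the directed and the undirected edges that are not strong.

Several ingredients come from earlier work. The invariant is the counterpart for AMP chain graphs of a lemma on directed acyclic graphs by \citet[Lemma 1]{Meek1995}. The plan of then orienting the unmarked edges as a chordal graph is also his, and \citet{SP2015} and \citet{Pena2018} follow it too. Arguing by the order in which the marks are placed is taken from \citet[Lemma 5]{Pena2014}. The soundness argument and the check of the triplexes are essentially those of \citet[Lemmas 3 and 4]{Pena2014} and \citet[Lemma 3.3]{AP2006}, and we repeat them in full.

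Section \ref{sec:preliminaries} fixes the notation and recalls how essential graphs are constructed. Section \ref{sec:strong} states the labeling algorithm and proves it correct. Section \ref{sec:discussion} notes an extension.

\section{PRELIMINARIES}\label{sec:preliminaries}

Graphs are finite, have no loops, and have at most one edge, directed or undirected, between two nodes. We write $\{A,B\}$ for the edge between $A$ and $B$ regardless of its type. A route is a sequence of nodes in which consecutive nodes are adjacent. A cycle of length $n \geq 3$ is a route $V_1, \ldots, V_n, V_1$ with $V_1, \ldots, V_n$ distinct. A chord is an edge between two non-consecutive nodes of a cycle. A cycle is semidirected if it has some directed edge and all its directed edges point forward. A chain graph (CG) is a graph with no semidirected cycle. An undirected graph is chordal if each of its cycles of length at least four has a chord.

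A \emph{triple} $(A,B,C)$ consists of two distinct non-adjacent nodes $A$ and $C$ and a node $B$ adjacent to both. It is a \emph{triplex} if its edges are $A \ra B \la C$, $A \ra B - C$ or $A - B \la C$. Likewise, an occurrence of $B$ on a route is a triplex node if the route passes through it in one of these three ways. For $A, C \notin Z$, we write $A \perp_G C | Z$ if no route from $A$ to $C$ in $G$ has all its triplex nodes in $Z$ and all its other nodes outside $Z$.

We use two published results, and no others.
\begin{description}
\item[Fact 1] \citep[Theorem 5]{AMP2001}. Under the AMP interpretation, two CGs on the same nodes are Markov equivalent exactly when their adjacencies and their triplexes coincide.

\item[Fact 2] \citep[see e.g.][Lemma 5]{Meek1995}. For any adjacent nodes $X$ and $Y$ of a chordal graph, all the edges can be directed so that $X \ra Y$ occurs and there is no directed cycle and no triplex.
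\end{description}

\subsection{ESSENTIAL GRAPHS}

Fix a CG $G$, and let $\mathcal{G}$ be its Markov equivalence class. Adjacencies, triples and triplexes are those of $G$ unless another graph is named. The essential graph (EG) of $\mathcal{G}$ has the adjacencies of $G$. It has $A \ra B$ when some member of $\mathcal{G}$ has $A \ra B$ and none has $A \la B$. Its other edges are undirected.

The algorithm of \citet{SP2015} places marks, called blocks, on the ends of the edges. A block forbids an arrowhead at that end. We write the block at the $A$ end of $\{A,B\}$ as the ordered pair $AB$. A graph $K$ is determined by its set of ends without arrowheads,
\[
Bl(K) = \{ AB : A \ra B \text{ or } A - B \text{ is in } K \}.
\]
In this notation, a triple $(A,B,C)$ of $K$ is a triplex of $K$ if and only if
\begin{equation}\label{eq:triplex}
Bl(K) \text{ contains } AB \text{ and } CB \text{, but not both } BA \text{ and } BC.
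\end{equation}

Table \ref{tab:blocks} computes a set of blocks $M$ by the rules in Table \ref{tab:rules}. To close a set under some rules is to apply them until they add nothing new. We denote by $G^*$ the graph with the adjacencies of $G$ that has $A \ra B$ when $AB \in M$ and $BA \notin M$, and whose other edges are undirected. This graph is the EG. We do not assume this, but obtain it in Corollary \ref{cor:eg}.

The separators in the rules serve only to recognize triplexes. Indeed, for a triple $(A,B,C)$, applying $A \perp_G C | S_{AC}$ to the route $A,B,C$ shows that $B \notin S_{AC}$ if and only if the triple is a triplex. So R1 concerns the triplexes, whereas R2 and R4 concern the other triples.

\begin{table}[t]
\caption{Computing the blocks of a CG $G$ \citep{SP2015}.}\label{tab:blocks}
\begin{center}
\begin{tabular}{|rp{0.8\linewidth}|}
\hline
1 & For all distinct non-adjacent nodes $A$ and $B$\\
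2 & \quad Choose a set $S_{AB}=S_{BA}$ with $A \perp_G B | S_{AB}$\\
3 & Set $M = \emptyset$\\
4 & Close $M$ under R1--R4\\
5 & Add to $M$ both blocks of each edge that lies on a chordless cycle of length at least four carrying no block\\
6 & Close $M$ under R2--R4\\
\hline
\end{tabular}
\end{center}
\end{table}

\begin{table}[t]
\caption{The rules, with blocks written as ordered pairs.}\label{tab:rules}
\begin{center}
\begin{tabular}{|rp{0.8\linewidth}|}
\hline
R1: & If $(A,B,C)$ is a triple with $B \notin S_{AC}$, add $AB$ and $CB$.\\[2pt]
R2: & If $(A,B,C)$ is a triple with $B \in S_{AC}$ and $AB$ is present, add $BC$.\\[2pt]
R3: & If $V_1, \ldots, V_n, V_1$ is a chordless cycle and $V_1V_2, \ldots, V_{n-1}V_n$ are present, add $V_1V_n$.\\[2pt]
R4: & If $(C,A,D)$ is a triple with $A \in S_{CD}$, $B$ is adjacent to $A$, and $CB$ and $DB$ are present, add $AB$.\\
\hline
\end{tabular}
\end{center}
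\end{table}

\begin{table}[t]
\caption{Labeling the strong edges \citep[Table 3]{Pena2018}. It continues Table \ref{tab:blocks}.}\label{tab:strong}
\begin{center}
\begin{tabular}{|rp{0.8\linewidth}|}
\hline
7 & Label each edge $\{X,Y\}$ with $XY, YX \in M$\\
8 & For each $XY \in M$ with $YX \notin M$\\
9 & \quad Set $H = M$\\
10 & \quad Add $YX$ to $H$\\
11 & \quad Close $H$ under R2 and R3\\
12 & \quad If some triple $(A,B,C)$ has $AB, CB \in M$, $BA \notin M$ and $BA, BC \in H$ then\\
13 & \qquad Label the edge $\{X,Y\}$\\
14 & Return $G^*$ with these labels\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{STRONG EDGES}\label{sec:strong}

An edge $X \ra Y$ or $X - Y$ of $G^*$ is \emph{strong} if it occurs in that form in every member of $\mathcal{G}$. Table \ref{tab:strong} gives the algorithm of \citet{Pena2018} in our notation, with the original line numbers. It tests an edge $X \ra Y$ by blocking its second end and propagating the consequences. We first check that every block it places is justified.

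\begin{lemma}\label{lem:sound}
If $K \in \mathcal{G}$, then $M \subseteq Bl(K)$. If moreover the edge chosen in line 8 is undirected in $K$, then $H \subseteq Bl(K)$ after line 11.
\end{lemma}

\begin{proof}
The set $Bl(K)$ is closed under all four rules. For R1, this is (\ref{eq:triplex}). If R2 failed, then $B \la C$ would make $(A,B,C)$ a triplex of $K$. If R3 failed, then $V_n \ra V_1$ would close a semidirected cycle. If R4 failed, then $K$ would have $B \ra A$, and the absence of semidirected cycles would force the triplex $C \ra A \la D$.

Consider now a cycle in line 5. Any three consecutive nodes on it form a triple, which is not a triplex since R1 left the cycle without blocks. If $K$ had a directed edge on the cycle, then R2 would carry its block all the way around within $Bl(K)$, and the cycle would be semidirected. So the blocks added in line 5 are in $Bl(K)$. Finally, the block added in line 10 is in $Bl(K)$ if $K$ has $X - Y$.
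\end{proof}

In the next three lemmas, $N$ stands for either $M$ after line 6 or one of the sets $H$ after line 11. In both cases, $N$ contains $M$ and is closed under R1--R3. An edge is \emph{free} if neither of its blocks is in $N$. We let $An(B)$ be the set of nodes $A$ for which there is a route $A = V_1, \ldots, V_n = B$ with $n \geq 2$ and $V_iV_{i+1} \in N$ for all $i<n$.

\begin{lemma}\label{lem:basic}
(a) If $A \in An(B)$ is adjacent to $B$, then $AB \in N$. (b) If $AB \in N$ and $\{B,C\}$ is free, then $A$ is adjacent to $C$ and $CA \notin N$.
\end{lemma}

\begin{proof}
(a) Take a counterexample whose route $V_1, \ldots, V_n$ is as short as possible. Then $V_1, \ldots, V_n, V_1$ is a cycle. A chord $\{V_i,V_j\}$ with $i<j$ would have $V_iV_j \in N$ by minimality, and would thus shorten the route. So the cycle is chordless and R3 gives $AB$, a contradiction.

(b) We have $A \neq C$ since $CB \notin N$. If $(A,B,C)$ were a triple, then R1 would give $CB$ or R2 would give $BC$. If $CA \in N$, then R3 would give $CB$.
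\end{proof}

The following lemma is the invariant announced in the introduction.

\begin{lemma}\label{lem:invariant}
If $AB \in N$ and $\{B,C\}$ is free, then $AC \in N$. Hence, $An(B) = An(C)$ for every free edge $\{B,C\}$.
\end{lemma}

\begin{proof}
We use induction on the time at which $AB$ was added. Throughout, $N$ and the word free refer to the final set. Suppose that $AC \notin N$. Then $\{A,C\}$ is a free edge by Lemma \ref{lem:basic}(b). Each possible origin of $AB$ leads to a contradiction.

\begin{description}
\item[Case 1] $AB$ was added by R2 or line 10. Then there is an earlier block $DA$ with $D$ not adjacent to $B$ (for line 10, take $D=B$). As $\{A,C\}$ is free, $DC \in N$ by induction. As $\{C,B\}$ is free, $D$ is adjacent to $B$ by Lemma \ref{lem:basic}(b).

\item[Case 2] $AB$ was added by R3. Then a route of earlier blocks leads from $A$ to $B$. If $DB$ is the last block on this route, then $DC \in N$ by induction. So $A \in An(C)$, and $AC \in N$ by Lemma \ref{lem:basic}(a).

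\item[Case 3] $AB$ was added by R1, line 5 or R4. Then there is a triple $(D,B,E)$ with $DB, EB \in M$, where either $D=A$ (R1 and line 5) or $(D,A,E)$ is a triple but not a triplex (R4). By Lemma \ref{lem:basic}(b), $(D,C,E)$ is a triple. It is a triplex, since otherwise R4 would put $CB$ in $M$. So $DC, EC \in M$ by R1. This gives $AC \in M$, directly if $D=A$ and by R4 otherwise.
\end{description}

For the second claim, replace the last block $DB$ of a route into $B$ by $DC$. This shows that $An(B) \subseteq An(C)$, and the converse holds by symmetry.
\end{proof}

We say that a set of blocks \emph{flattens} a triplex $(A,B,C)$ if it contains $BA$ and $BC$. Let $U$ be the undirected graph formed by the free edges. The next lemma shows that a flattened triplex is the only obstacle to completing $N$ to a member of $\mathcal{G}$.

\begin{lemma}\label{lem:complete}
Assume that $N$ flattens no triplex. Let $F$ be a CG that has the adjacencies of $U$ and no triplex of its own, e.g.\ $F=U$. Then the graph $K$ with $Bl(K) = N \cup Bl(F)$ is in $\mathcal{G}$.
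\end{lemma}

\begin{proof}
The graph $K$ has the adjacencies of $G$. It takes the blocks of the free edges from $F$, and those of the other edges from $N$. By Fact 1, it remains to check its cycles and its triplexes.

Suppose that $K$ has a semidirected cycle. Each forward step on it, from $A$ to $B$ say, has $AB \in N$ or uses a free edge. So $An(A) \subseteq An(B)$, by definition or by Lemma \ref{lem:invariant}. Therefore, $An$ is constant on the cycle. As $F$ is a CG, some step has its block $BC$ in $N$. Let $A$ be the node before $B$. Then $B \in An(C) = An(A)$, and $BA \in N$ by Lemma \ref{lem:basic}(a). So $\{A,B\}$ is not free, whence $AB \in N$ as well and the edge is undirected in $K$. Repeating this backward around the cycle shows that all its edges are undirected, a contradiction.

Every triplex of $G$ is a triplex of $K$ by (\ref{eq:triplex}), because $N$ is closed under R1 and does not flatten it. Conversely, suppose that $(A,B,C)$ is a triplex of $K$ but not of $G$. Then $AB, CB \in Bl(K)$. The two edges are not both free, since $F$ has no triplex, so we may assume that $AB \in N$. Now R2 gives $BC \in N$. Hence $\{B,C\}$ is not free, so $CB \in N$, and R2 gives $BA \in N$. This contradicts (\ref{eq:triplex}).
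\end{proof}

\begin{theorem}[{\citealp[Theorem 2]{Pena2018}}]\label{the:main}
The algorithm in Table \ref{tab:strong} labels an edge of $G^*$ if and only if the edge is strong.
\end{theorem}

\begin{proof}
By (\ref{eq:triplex}), no subset of $Bl(K)$ with $K \in \mathcal{G}$ flattens a triplex. In particular, $M$ flattens none, by Lemma \ref{lem:sound}. It follows that line 12 tests whether $H$ flattens a triplex. Indeed, a triple that passes the test is a triplex, since otherwise R2 would derive $BA \in M$ from $CB \in M$. Conversely, a triplex $(A,B,C)$ flattened by $H$ has $AB, CB \in M$ by R1, and $BA \notin M$ after swapping $A$ and $C$ if necessary. We now consider an edge $\{X,Y\}$ according to its number of blocks in $M$.

\begin{description}
\item[Two blocks] The edge is undirected in $G^*$ and is labeled in line 7. It is strong by Lemma \ref{lem:sound}.

\item[One block] Say that $G^*$ has $X \ra Y$. By Lemma \ref{lem:sound}, no member of $\mathcal{G}$ has $X \la Y$. So the edge is not strong exactly when some $K \in \mathcal{G}$ has $X - Y$. If such a $K$ exists, then $H \subseteq Bl(K)$ by Lemma \ref{lem:sound}, so $H$ flattens no triplex and the edge is not labeled. If the edge is not labeled, then $H$ flattens no triplex, and Lemma \ref{lem:complete} with $N=H$ and $F=U$ provides such a $K$.

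\item[No block] The edge is undirected in $G^*$ and is not labeled. Take $N=M$. We claim that $U$ is chordal. By line 5, a cycle of length at least four in $U$ has a chord $\{A,B\}$ in $G$. If $AB$ were in $M$, then repeated use of Lemma \ref{lem:invariant} along the cycle would give $AC \in M$ for a node $C$ next to $A$ on the cycle, although $\{A,C\}$ is free. The same goes for $BA$. So the chord is in $U$, which proves the claim. Fact 2 now gives an orientation $F$ of $U$ with $X \ra Y$ to which Lemma \ref{lem:complete} applies. Thus some member of $\mathcal{G}$ has $X \ra Y$, and $X - Y$ is not strong. \qedhere
\end{description}
\end{proof}

The proof also yields the results of \citet[Theorem 3.2]{AP2006} and \citet[Section 3]{SP2015} from which the original argument starts.

\begin{corollary}\label{cor:eg}
The graph $G^*$ belongs to $\mathcal{G}$ and is its EG.
\end{corollary}

\begin{proof}
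Lemma \ref{lem:complete} with $N=M$ and $F=U$ gives $G^* \in \mathcal{G}$. So each directed edge of $G^*$ occurs in some member, and by Lemma \ref{lem:sound} no member reverses it. An undirected edge of $G^*$ has two blocks or none. If it has two, then no member directs it. If it has none, then each of its two orientations occurs in some member, by the last case above.
\end{proof}

\section{DISCUSSION}\label{sec:discussion}

We have proved that the algorithm of \citet{Pena2018} finds exactly the strong edges, starting only from the triplex characterization of Markov equivalence and a standard property of chordal graphs. The proof treats the blocks before and after a test in the same way. It also explains why line 11 can do without R4: Lemma \ref{lem:invariant} applies that rule only to blocks that are already in $M$.

Finally, all that Lemma \ref{lem:invariant} needs from line 10 is that each block added there is the reverse of a block in $M$. The argument therefore applies unchanged if line 10 adds several such blocks. Hence, a given set of directed edges of the EG is undirected in a single member of the class if and only if adding their missing blocks to $M$ and closing under R2 and R3 flattens no triplex.

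\end{document}
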